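\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}

\title{A spectral threshold for the continuity of monotonic regression with matrix weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
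Schmid proved that the monotonic regression of a continuous scalar function on a box is continuous and is a uniform limit of grid-constant regressions. We ask how far this extends to several responses that are monotonized jointly under a constant positive definite weight matrix $W=I+R$ with unit diagonal. Let $R^-$ be the entrywise negative part of $R$, and let $\rho$ denote the spectral radius. If $\rho(R^-)<1$, both conclusions hold in every dimension. If $\rho(R^-)>1$, both fail on a cube whose dimension depends on $W$ and which has one non-monotonic direction. In particular, the continuity theorem extends to two responses but not to three. The case $\rho(R^-)=1$ is left open. For at least two monotonic directions, we also compute the optimal constant in the $\infty$-norm error bound, which is finite exactly when $\rho(|R|)<1$. Finally, we give an explicit $16\times16$ weight matrix for which a continuous function of six variables, five of them monotonic, has an unbounded regression.
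\end{abstract}

\section{Introduction}

A fitted model often has several outputs, each of which is known to be monotonic in some of the inputs. If the errors of the outputs are correlated, generalized least squares suggests correcting them jointly. The model $f\colon Q\to\R^m$ on $Q=[0,1]^d$ is then replaced by
\begin{align}\label{eq:P}
Pf=\operatorname*{argmin}_{g\in M_\sigma}\int_Q (f(x)-g(x))\cdot W(f(x)-g(x))\,dx .
\end{align}
Here $W$ is a symmetric positive definite matrix, typically an inverse covariance matrix, and $M_\sigma$ consists of the square-integrable functions whose components are $\sigma$-monotonic. As in~\cite{Sc20}, this means increasing in $x_j$ if $\sigma_j=1$, decreasing if $\sigma_j=-1$, and unrestricted if $\sigma_j=0$. Rescaling the responses, we assume throughout that
\[
W=I+R\qquad\text{with}\qquad R_{ii}=0 .
\]
We write $R^+$ and $R^-$ for the entrywise positive and negative parts of $R$, and $|R|=R^++R^-$.
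\smallskip

For $m=1$, Schmid~\cite{Sc20} showed that $Pf$ is continuous whenever $f$ is (Theorem~6.3 there). He also showed that $Pf$ is then a uniform limit of regressions of grid-constant functions $f_n$, with error at most $\norm{f_n-f}_\infty$ (Theorem~4.7 there). His continuity theorem allows a continuous positive scalar weight as well. Earlier continuity results are due to Groeneboom and Jongbloed~\cite{GrJo10} in one variable and to Darst and Huotari~\cite{DaHu85} for $L^1$-approximation on the cube. On finite ordered sets, problem~\eqref{eq:P} goes back to Sasabuchi, Inutsuka and Kulatunga~\cite{SIK83}, and convergent algorithms are given in~\cite{HaHu12} and~\cite{HHHZ12}. We know of no earlier result on the continuity of~\eqref{eq:P} for non-diagonal $W$.
\smallskip

We show that Schmid's continuity theorem and his error bound break down at two different spectral thresholds. Section~2 contains basic facts about $P$. In Section~3, we prove that continuity and uniform grid approximation hold for every $d$ and $\sigma$ if $\rho(R^-)<1$.
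\smallskip

In Section~4, we determine the optimal constant in $\norm{Pf-Pf'}_\infty\le C\norm{f-f'}_\infty$ when at least two directions are monotonic. It is finite exactly when $\rho(|R|)<1$. The upper bound is a routine contraction argument, and the new part is a matching example on the square. The same construction shows that, with at least three monotonic directions, directional Lipschitz bounds for $Pf$ exist exactly when $\rho(R^-)<1$.
\smallskip

In Section~5, we turn certain finite-dimensional fixed points into discontinuous regressions. One explicit fixed point yields a continuous function with an unbounded regression, for $m=16$ and $\sigma=(1,1,1,1,1,0)$.
\smallskip

In Section~6, we prove the main result. For \emph{every} $W$ with $\rho(R^-)>1$, there is a continuous $f$ whose regression is discontinuous, provided that $\sigma$ has a zero entry and sufficiently many non-zero entries, depending on $W$. For $m=2$ we always have $\rho(R^-)\le\rho(|R|)<1$. For $m=3$, the positive definite matrices
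\begin{align}\label{eq:examples}
\begin{pmatrix}1&\frac12&\frac12\\[2pt] \frac12&1&\frac12\\[2pt] \frac12&\frac12&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&-\frac34&-\frac34\\[2pt] -\frac34&1&\frac12\\[2pt] -\frac34&\frac12&1\end{pmatrix}
\end{align}
show the two kinds of failure. The first has $R^-=0$ and $\rho(|R|)=1$, so it preserves continuity but loses the error bound. The second has $\rho(R^-)=3\sqrt2/4>1$ and loses continuity too.
\smallskip

The condition $\rho(|R|)<1$ is known as walk-summability in the theory of Gaussian graphical models~\cite{MJW06}. We borrow from that theory the idea of exposing the sign pattern of $W$ by unfolding it into trees and finite covers, see~\cite{MJW06} and~\cite{RuTa13}. The loss of continuity in passing from one unknown to several is reminiscent of De Giorgi's example for elliptic systems~\cite{DG68}, although our construction is different.
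\smallskip

We write $\scprd{f,g}=\int_Q f\cdot Wg$, with associated norm $\norm{\cdot}_2$, and $\norm{f}_\infty=\max_i\norm{f_i}_\infty$. Inequalities between vectors and the maximum $f\vee g$ are componentwise. The vector of ones is $\one$, and $\e_j$ is the $j$th unit vector. A grid is a product of finite partitions of $[0,1]$ into intervals. It is dyadic if all intervals have length $2^{-n}$ for one $n$. By reflection we may assume $\sigma\in\{0,1\}^d$. Note that $|W_{ij}|\le1$ for all $i,j$.

\section{Some preliminaries}

This section records the properties of $P$ that do not depend on the signs in $W$. The set $M_\sigma$ is a closed convex cone (Lemma~2.2 of~\cite{Sc20}), and $P$ is the Hilbert space projection onto it. Hence $P$ is $\norm{\cdot}_2$-nonexpansive and positively homogeneous, and it commutes with the addition of constant vectors. Moreover, $g=Pf$ if and only if
\begin{align}\label{eq:char}
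g\in M_\sigma,\qquad \scprd{f-g,g}=0,\qquad \scprd{f-g,h}\le0\quad(h\in M_\sigma).
\end{align}
Let $p$ be the scalar monotonic regression with weight $1$. It preserves pointwise inequalities and is nonexpansive in the $\infty$-norm (Proposition~2.6 of~\cite{Sc20}). Minimizing~\eqref{eq:P} over one component at a time shows that $g=Pf$ satisfies
\begin{align}\label{eq:comp}
g_i=p\Big((Wf)_i-\sum_j R_{ij}g_j\Big)\qquad(i=1,\dots,m).
\end{align}

\begin{lm}\label{lm:grid}
\begin{itemize}
\item[(i)] Partition $[0,1]$ into finitely many intervals in some of the coordinates, and let $A$ average over these intervals. Then $AM_\sigma\subset M_\sigma$, and $Af=f$ implies $APf=Pf$.
\item[(ii)] If $z$ collects the coordinates with $\sigma_j=0$, then $(Pf)(\cdot,z)$ is the regression of $f(\cdot,z)$ for almost every $z$.
\end{itemize}
\end{lm}

\begin{proof}
(i) Averaging in one coordinate preserves monotonicity in that coordinate and in the others. Since $W$ is constant, $A$ is an orthogonal projection. Thus $\norm{f-APf}_2\le\norm{f-Pf}_2$, and the minimizer is unique.

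(ii) Almost every slice of a competitor is monotonic, which proves the claim when $f$ is a step function in $z$. Both sides depend continuously on $f\in L^2$.
\end{proof}

Part~(i) is the analogue of Theorem~3.2 of~\cite{Sc20}. It also shows that an example remains an example when we add coordinates on which it does not depend. We will repeatedly use that $\norm{\cdot}_\infty$ is lower semicontinuous under $L^2$-convergence.

\begin{lm}\label{lm:obstacle}
Let $\mathcal M\subset L^2$ be a closed convex set that is closed under $\vee$. For $v\in\mathcal M$, let $T_fv$ be the point of $\{g\in\mathcal M: g\ge v\}$ nearest to $f\in L^2$. Then, with $C$ depending only on $W$,
\[
\norm{T_fv-T_fv'}_2^2\le C\big(\norm{v-f}_2+\norm{v'-f}_2\big)\norm{v-v'}_2\qquad(v,v'\in\mathcal M).
\]
\end{lm}

\begin{proof}
Put $g=T_fv$ and $g'=T_fv'$. Adding the inequalities $\scprd{g-f,g'\vee v-g}\ge0$ and $\scprd{g'-f,g\vee v'-g'}\ge0$ gives
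\[
\norm{g-g'}_2^2\le\scprd{g-f,(v-g')_+}+\scprd{g'-f,(v'-g)_+}.
\]
Both positive parts are bounded componentwise by $|v-v'|$. Also, $\norm{g-f}_2\le\norm{v-f}_2$ and $\norm{g'-f}_2\le\norm{v'-f}_2$.
\end{proof}

\section{Continuity below the threshold}

In this section, we assume $\rho(R^-)<1$ and put $\kappa=(I-R^-)^{-1}\one$. A monotonic function only needs an upper bound on its increments, and for such a bound the positive entries of $R$ are harmless.

Fix a dyadic grid, identify its cells with their midpoints, and suppose $\sigma_1=1$. For a scalar grid function $h$ and $L\ge0$, let
\[
E_L(h)=\max\big\{h(x+t\e_1)-h(x)-Lt:\ t\ge0,\ x\text{ and }x+t\e_1\text{ grid points}\big\}\ge0 .
\]

\begin{lm}\label{lm:scalar}
We have $E_L(ph)\le E_L(h)$.
\end{lm}

\begin{proof}
Suppose first that $E_L(h)=0$. Put $u=ph$, and let $\tau$ be one grid step in direction $\e_1$. Let $\delta$ be the largest increment $u(x+\tau)-u(x)$. We may assume that $\delta>0$. Choose $a$ such that
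\[
A=\{x: u(x)=a,\ u(x+\tau)=a+\delta\}
\]
is non-empty. Let $x\in A$ and $x\le_\sigma x'$ with $u(x')=a$, where $\le_\sigma$ is the order induced by $\sigma$. Then $x'_1=x_1$, since otherwise $x+\tau\le_\sigma x'$. Hence $x'+\tau$ is a grid point with $u(x'+\tau)\ge a+\delta$, and $x'\in A$ by the maximality of $\delta$.

It follows that $u$ stays monotonic when it is raised slightly on $A$. In the same way, it stays monotonic when it is lowered slightly on $A+\tau$. By optimality, the mean of $h$ is at most $a$ on $A$ and at least $a+\delta$ on $A+\tau$. Therefore $\delta\le L|\tau|$, that is, $E_L(u)=0$.

For general $h$, put $\tilde h(x)=\min_{t\ge0}\big(h(x-t\e_1)+Lt\big)$, with the minimum over grid points. Then $E_L(\tilde h)=0$ and $h-E_L(h)\le\tilde h\le h$. Hence $ph-E_L(h)\le p\tilde h\le ph$, and the claim follows from $E_L(p\tilde h)=0$.
\end{proof}

\begin{lm}\label{lm:vector}
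If $f$ is constant on the cells of the grid and $E_L((Wf)_j)\le\eps$ for all $j$, then $E_{\kappa_iL}((Pf)_i)\le\kappa_i\eps$ for all $i$.
\end{lm}

\begin{proof}
Put $g=Pf$ and $\eta_i=E_{\kappa_iL}(g_i)$. In~\eqref{eq:comp}, the term $-\sum_jR^+_{ij}g_j$ is decreasing in $x_1$. Since $\kappa=\one+R^-\kappa$, Lemma~\ref{lm:scalar} gives $\eta\le\eps\one+R^-\eta$. The matrix $(I-R^-)^{-1}$ has nonnegative entries, so $\eta\le\eps\kappa$.
\end{proof}

\begin{thm}\label{thm:cont}
Suppose $\rho(R^-)<1$, and let $d$ and $\sigma$ be arbitrary. For every continuous $f\colon Q\to\R^m$, the regression $Pf$ has a continuous $\sigma$-monotonic representative. If $f_n$ are dyadically grid-constant and $f_n\to f$ uniformly, then $Pf_n\to Pf$ uniformly.
\end{thm}

\begin{proof}
Such $f_n$ exist, and by refining we may assume that the mesh sizes tend to $0$. Put $g_n=Pf_n$. Let $\eps>0$. Since $f$ is uniformly continuous, there is an $L$ such that the hypothesis of Lemma~\ref{lm:vector} holds for all large $n$ in every monotonic direction. Hence $(g_n)$ is asymptotically equicontinuous in the monotonic variables, uniformly in the remaining variables $z$.

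A function $u$ on a cube whose oscillation on every box of side $r$ is at most $\eps$ satisfies
\begin{align}\label{eq:interp}
\norm{u}_\infty\le\eps+C_r\norm{u}_2 .
\end{align}
By Lemma~\ref{lm:grid}(ii), the $L^2$-norm of $g_n(\cdot,z)-g_n(\cdot,z')$ is at most that of $f_n(\cdot,z)-f_n(\cdot,z')$. So~\eqref{eq:interp} gives asymptotic equicontinuity in $z$ as well. Since $g_n\to Pf$ in $L^2$, another application of~\eqref{eq:interp}, now to $g_n-g_{n'}$, shows that $(g_n)$ converges uniformly. The limit is continuous and $\sigma$-monotonic.
\end{proof}

\section{Optimal constants in the error and Lipschitz bounds}

In this section, we realize triangular linear recursions by regressions on the square. In the two lemmas, $d=2$ and both directions are monotonic.

\begin{lm}\label{lm:face}
Let $\gamma\in M_\sigma$ and $\phi$ be constant on the cells of a grid. Suppose that each level set of each $\gamma_i$ is connected through common sides of cells. Let $V$ be the space of functions whose $i$th component is constant on the level sets of $\gamma_i$ for every $i$, and let $\psi$ be the orthogonal projection of $\phi$ onto $V$. Then there is a grid-constant $f$ with $P(f+t\phi)=Pf+t\psi$ for $0\le t\le1$.
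\end{lm}

\begin{proof}
For grid-constant $h$, consider the differences $h_i(C')-h_i(C)$, where $C$ and $C'$ are adjacent cells in the same level set of $\gamma_i$ and $C'$ is the larger one in the order. Write their sum as $-\scprd{q,h}$ with $q$ grid-constant. The differences are nonnegative on $M_\sigma$, and their common kernel is $V$. The functional $\scprd{\phi-\psi,\cdot}$ vanishes on $V$ and is thus a linear combination of them.

For large $\Lambda$ and $0\le t\le1$, the function $\Lambda q+t(\phi-\psi)$ therefore has a nonpositive scalar product with every grid-constant $h\in M_\sigma$. By Lemma~\ref{lm:grid}(i), the same holds for every $h\in M_\sigma$. This function is also orthogonal to $V$, and $\Lambda\gamma+t\psi\in M_\sigma\cap V$ for large $\Lambda$. Now~\eqref{eq:char} proves the claim for $f=\Lambda(\gamma+q)$.
\end{proof}

\begin{lm}\label{lm:planar}
Let each node $k\in\{1,\dots,r\}$ have a type $i(k)\in\{1,\dots,m\}$ and a vector $\phi^k\in\R^m$. For $j\ne i(k)$, let $\pi(k,j)<k$ be either $0$ or a node of type $j$. Define numbers $\psi^0=0$ and
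\begin{align}\label{eq:rec}
\psi^k=(W\phi^k)_{i(k)}-\sum_{j\ne i(k)}R_{i(k)j}\,\psi^{\pi(k,j)} .
\end{align}
For every $\eps>0$, there are grid-constant $f,\phi,\psi$ with the following properties:
\begin{itemize}
\item $P(f+t\phi)=Pf+t\psi$ for $0\le t\le1$;
\item the values of $\phi$ are among $0,\phi^1,\dots,\phi^r$;
\item the values of the components of $\psi$ form a set within Hausdorff distance $\eps$ of $\{\psi^0,\dots,\psi^r\}$.
\end{itemize}
\end{lm}

\begin{proof}
It is convenient to use the signature $(1,-1)$. Put $\pi(k,i(k))=k$ and $\pi(0,j)=0$. For each $j$, give the nodes of type $j$ the ranks $1,\dots,r_j$, and give $0$ the rank $0$. Divide $[0,1]$ into intervals $I_0,\dots,I_r$, from left to right, separated by gaps of length $\eta$. Let $|I_k|=\lambda^k$ for $k\ge1$, so that $I_0$ takes up the remaining length.

Choose increasing integer-valued step functions $u$ and $v_j$ that skip no integer in their range and satisfy
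\[
u=(2r+2)k,\qquad v_j=(2r+2)k-2\operatorname{rank}\pi(k,j)\qquad\text{on }I_k .
\]
Let $\gamma_j(x,y)$ be $\lfloor(u(x)-v_j(y))/2\rfloor$, truncated to $[0,r_j+1]$. In the integer coordinates $(u,v_j)$, each level set is the intersection of a rectangle with a monotone zigzag path or a half-plane, and so it is connected. On $I_k\times I_l$, the function $\gamma_j$ equals $0$ if $k<l$, equals $\operatorname{rank}\pi(k,j)$ if $k=l$, and equals $r_j+1$ if $k>l$.

Let $\phi=\phi^k$ on $I_k\times I_k$ for $k\ge1$, and $\phi=0$ elsewhere. Apply Lemma~\ref{lm:face}. The values of $\psi$ are determined by the linear equations saying that $(W(\psi-\phi))_j$ has mean zero on every level set of $\gamma_j$. Let first $\eta\to0$ and then $\lambda\to0$. Up to a vanishing fraction of its area, each level set then looks as follows:
\begin{itemize}
\item the lowest level set of $\gamma_j$ is $I_0\times I_0$;
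\item the highest one is the union of the $I_k\times I_l$ with $k>l$;
\item the one belonging to a node $k$ is $I_k\times I_k$.
\end{itemize}
The limiting system thus consists of $W\psi=0$ on the lowest level, $W\psi=0$ on the highest level, and~\eqref{eq:rec}. It is nonsingular, so the solutions converge to its solution.
\end{proof}

For $h\in L^2(Q,\R^m)$, let $\operatorname{Lip}^+(h)$ be the infimum of all $L\ge0$ such that $h(x+t\e_1)-h(x)\le Lt\one$ for every $t>0$ and almost every admissible $x$. This quantity is also lower semicontinuous under $L^2$-convergence.

\begin{thm}\label{thm:const}
\begin{itemize}
\item[(i)] If $\sigma$ has at least two non-zero entries, the optimal constant in $\norm{Pf-Pf'}_\infty\le C\norm{f-f'}_\infty$ for bounded $f,f'$ is
\[
C=\Big|\sum_{n\ge0}|R|^n(I+|R|)\one\Big|_\infty .
\]
It is finite if and only if $\rho(|R|)<1$.
\item[(ii)] If $\sigma$ has at least three non-zero entries and $\sigma_1=1$, the optimal constant in $\operatorname{Lip}^+(Pf)\le C\operatorname{Lip}^+(Wf)$ is
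\[
C=\Big|\sum_{n\ge0}(R^-)^n\one\Big|_\infty .
\]
It is finite if and only if $\rho(R^-)<1$.
\end{itemize}
Both constants remain the same if only smooth data are admitted.
\end{thm}

\begin{proof}
The finiteness criteria follow from the Perron--Frobenius theorem.

(i) Suppose $\rho(|R|)<1$. The right-hand side of~\eqref{eq:comp} is then a contraction in $g$, both on $L^2$ and on $L^\infty$, when the components are suitably weighted. Hence $Pf$ is bounded if $f$ is. By~\eqref{eq:comp}, the vector $x$ with $x_i=\norm{(Pf-Pf')_i}_\infty$ satisfies $x\le\norm{f-f'}_\infty(I+|R|)\one+|R|x$. This gives the upper bound.

For the lower bound, apply Lemma~\ref{lm:planar} to nodes $(n,i,\zeta)$ of type $i$, with $1\le n\le N$ and $\zeta=\pm1$, ordered by $n$. Use the convention $\operatorname{sgn}0=1$. Let the $j$th entry of $\phi^{(n,i,\zeta)}$ be $\zeta\operatorname{sgn}W_{ij}$. Let $\pi((n,i,\zeta),j)=(n-1,j,-\zeta\operatorname{sgn}R_{ij})$, read as $0$ if $n=1$. Then~\eqref{eq:rec} gives
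\[
\psi^{(n,i,\zeta)}=\zeta\sum_{l<n}\big(|R|^l(I+|R|)\one\big)_i,
\]
while $\norm{\phi}_\infty\le1$. Let $\eps\to0$ and $N\to\infty$.

(ii) For the upper bound, apply Lemma~\ref{lm:vector} with $\eps=0$ to the cell averages of $f$ on dyadic grids, and pass to the limit in $L^2$.

For the lower bound, use nodes $(n,i)$ of type $i$ with $\phi^{(n,i)}=W^{-1}\one$. Let $\pi((n,i),j)$ be $(n-1,j)$ if $n>1$ and $R_{ij}<0$, and $0$ otherwise. Then $\psi^{(n,i)}=\sum_{l<n}((R^-)^l\one)_i\ge0$, so Lemma~\ref{lm:planar} gives $\psi\ge-\eps\one$. For $(t,y)\in[0,1]\times[0,1]^2$, put
\[
F(t,y)=f(y)+t(\phi(y)+\eps\one).
\]
The function $Pf+t(\psi+\eps\one)$ is increasing in $t$ and optimal on each slice, so it equals $PF$. Since $\operatorname{Lip}^+(WF)\le1+m\eps$, the lower bound follows.

Finally, $f$ and $\phi$ can be approximated in $L^2$ by smooth functions, keeping $\norm{\phi}_\infty\le1$ in~(i) and $0\le W\phi\le\one$ in~(ii). Lower semicontinuity then gives the last assertion.
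\end{proof}

\section{From self-similar states to discontinuous regressions}

The examples of Section~4 amplify a perturbation by a large factor, but the base function $f$ changes with the factor. A discontinuity requires one fixed continuous function at which arbitrarily small perturbations grow to a fixed size. In this section, we reduce this task to a finite-dimensional fixed point problem.

Let $\Omega$ be a finite set and $Y=[0,1]^\Omega$, with all directions increasing. We allow $\Omega=\emptyset$, in which case $Y$ is a point. Split each coordinate into a lower and an upper interval. For $S\subset\Omega$, let $C_S$ be the cell that uses the upper interval exactly in the coordinates from $S$. Let $M$ be the cone of increasing functions in $L^2(Y,\R^m)$. Let $F\subset M$ consist of the cellwise constant functions that satisfy a given list of equations
\begin{align}\label{eq:ties}
g_i(C_{S'})-g_i(C_S)=0\qquad\text{with }S\subset S' .
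\end{align}
The cone $F$ is closed under $\vee$. For $v\in F$, let $Tv$ be the element of least norm in $\{g\in F:g\ge v\}$.

A \emph{symmetry} is a permutation of the values $g_i(C_S)$ that maps $F$ isometrically onto itself. A \emph{self-similar state} is a non-zero $g^*\in F$ with $g^*\ge0$ and
\begin{align}\label{eq:selfsim}
g^*=T\big(s_1\tau_1g^*\vee\dots\vee s_n\tau_ng^*\big)
\end{align}
for some commuting symmetries $\tau_j$ and numbers $s_j\in(0,1)$.

\begin{prop}\label{prop:transfer}
Suppose that a self-similar state exists, and put $X=[0,1]^n$. Then there are a continuous $f^0$ on $Y$, continuous $\phi_N$ on $X\times Y$ and a $\delta>0$ such that, with all directions increasing,
\[
Pf^0=0,\qquad\norm{\phi_N}_\infty\to0,\qquad\norm{P(f^0+\phi_N)}_\infty>\delta\quad(N\in\N).
\]
If $\Omega=\emptyset$, one can take $f^0=0$.
\end{prop}

\begin{proof}
Put $q=\max_js_j$. For $k\in\N_0^n$ and $|k|=k_1+\dots+k_n$, define
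\[
g^k=(s_1\tau_1)^{k_1}\cdots(s_n\tau_n)^{k_n}g^*,\qquad v^k=g^{k+\e_1}\vee\dots\vee g^{k+\e_n}.
\]
Since $T$ commutes with symmetries and positive scalars, $g^k=Tv^k$. Each pair $(g^k,v^k)$ is a multiple of one of finitely many pairs, with a factor in $(0,q^{|k|}]$.
\smallskip

\emph{Step 1: an exact penalty.} For $g\in L^2(Y,\R^m)$, let $\ell^*(g)$ be the sum of the left-hand sides of~\eqref{eq:ties}, with cell averages in place of values. Each summand is nonnegative on $M$ and vanishes on $F$.

The problems defining $T$ are quadratic programs with linear constraints, so the equations~\eqref{eq:ties} have Lagrange multipliers. Let $\Lambda>0$ bound these multipliers for the finitely many pairs, the objective being $\frac12\norm{g}_2^2$. By scaling, $g^k$ minimizes $\frac12\norm{g}_2^2+\Lambda q^{|k|}\ell^*(g)$ among the cellwise constant $g\in M$ with $g\ge v^k$. Cell averaging shows that it also minimizes among all $g\in M$ with $g\ge v^k$. For these $g$, strong convexity yields
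\begin{align}\label{eq:penalty}
\tfrac12\norm{g}_2^2+\Lambda q^{|k|}\ell^*(g)\ge\tfrac12\|g^k\|_2^2+\tfrac12\|g-g^k\|_2^2 .
\end{align}

\emph{Step 2: a continuous penalty.} Let $\eta_l>0$, $l\in\N_0$, be numbers to be chosen later. On each of the two intervals in each coordinate, replace the uniform density by a continuous probability density that is at most twice as large and vanishes at the endpoints. Averaging with the resulting product densities turns $\ell^*$ into a functional $\ell_l=-\scprd{f_l,\cdot}$. The $f_l$ are continuous and bounded by a fixed constant, and we can arrange that $|\ell_l(g)-\ell^*(g)|\le\eta_l\norm{g}_2$.

Clearly $\ell_l=0$ on $F$. Also $\ell_l\ge0$ on $M$, because random points of $C_S$ and $C_{S'}$ with these densities can be coupled so that the first lies below the second. Put
\[
f^0=\Lambda\sum_{l\ge0}q^lf_l,\qquad\ell^0=-\scprd{f^0,\cdot}.
\]
Then $f^0$ is continuous and bounded independently of the $\eta_l$, and $Pf^0=0$ by~\eqref{eq:char}.

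For $v\in M$, let $T^0v$ be the point of $\{g\in M:g\ge v\}$ nearest to $f^0$. The function $g=T^0v^k$ satisfies $\frac12\norm{g}_2^2+\ell^0(g)\le\frac12\|g^k\|_2^2$. In particular, $\norm{g}_2\le\|g^k\|_2$. Using $\ell^0(g)\ge\Lambda q^{|k|}\ell_{|k|}(g)$ and~\eqref{eq:penalty}, we obtain
\begin{align}\label{eq:local}
\|T^0v^k-g^k\|_2\le C_1\eta_{|k|}^{1/2}.
\end{align}

Given $N$, define
\[
h^k=0\quad(|k|>N),\qquad h^k=g^k\quad(|k|=N),\qquad h^k=T^0\Big(\bigvee_jh^{k+\e_j}\Big)\quad(|k|<N).
\]
Put $\eps_0=\norm{g^*}_2/4$. Let $|k|<N$, and suppose that $\|h^{k+\e_j}-g^{k+\e_j}\|_2\le\eps\le\eps_0$ for all $j$. Then Lemma~\ref{lm:obstacle} and~\eqref{eq:local} give
\[
\|h^k-g^k\|_2\le C_2\eps^{1/2}+C_1\eta_{|k|}^{1/2}.
\]
The constants $C_1,C_2$ do not depend on $N$, on $k$ or on the $\eta_l$. We can therefore choose decreasing $\eps_l>0$ with $C_2\eps_{l+1}^{1/2}\le\eps_l/2$, and then $\eta_l$ with $C_1\eta_l^{1/2}\le\eps_l/2$. This fixes $f^0$ for all $N$ at once. Downward induction gives $\|h^k-g^k\|_2\le\eps_{|k|}$ for $|k|\le N$, and hence
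\begin{align}\label{eq:top}
\|h^0\|_2\ge\tfrac34\norm{g^*}_2 .
\end{align}

\emph{Step 3: realizing the recursion as a regression.} Fix $N$ and a small $\lambda>0$. Split each coordinate of $X$ into intervals labelled $N+1,N,\dots,0$ from left to right, with length proportional to $\lambda^{-l}$ for the label $l$. The cell $X_k$ with $k\in\{0,\dots,N+1\}^n$ then has volume proportional to $\lambda^{-|k|}$.

Let $\phi=g^k$ on $X_k\times Y$ if $|k|=N$, and $\phi=0$ elsewhere. Write $f^{(k)}$ for the restriction of $f^0+\phi$ to $X_k\times Y$, regarded as a function on $Y$. By Lemma~\ref{lm:grid}(i), $P(f^0+\phi)$ is given by the functions $u^k\in M$ that minimize
\[
\sum_k\lambda^{-|k|}\|u^k-f^{(k)}\|_2^2
\]
subject to $u^k\ge u^{k+\e_j}$ whenever both indices belong to the grid.

We claim that $u^k\to h^k$ as $\lambda\to0$. Suppose that this holds for $|k|>l$. For $|k|=l$, let $\tilde u^k$ be the point of $M$ nearest to $f^{(k)}$ among those lying above all existing $u^{k+\e_j}$. Then $\tilde u^k\to h^k$ by Lemma~\ref{lm:obstacle}. Here we use for $l>N$ that $Pf^0=0$, and for $l=N$ that $P(f^0+g^k)=g^k\ge0$. The latter follows from~\eqref{eq:char}, since $\ell^0(g^k)=0$.

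Now form a competitor. Keep $u^k$ for $|k|>l$, use $\tilde u^k$ for $|k|=l$, and use the maximum of these $\tilde u^k$ on all cells with $|k|<l$. Comparison with it gives
\[
\sum_{|k|=l}\|u^k-\tilde u^k\|_2^2\le\sum_{|k|=l}\Big(\|u^k-f^{(k)}\|_2^2-\|\tilde u^k-f^{(k)}\|_2^2\Big)=O(\lambda),
\]
which proves the claim.

By~\eqref{eq:top}, we have $\|u^0\|_2>\frac12\norm{g^*}_2$ for small $\lambda$. Since $\norm{\cdot}_2\le m\norm{\cdot}_\infty$ on $Y$, this gives
\[
\|P(f^0+\phi)\|_\infty>\delta:=\frac{\norm{g^*}_2}{2m},\qquad\text{while}\qquad\norm{\phi}_\infty\le q^N\norm{g^*}_\infty .
\]
Both inequalities persist for a continuous $\phi_N$ that is close enough to $\phi$ in $L^2$ and has no larger supremum norm.
\end{proof}

\begin{thm}\label{thm:transfer}
Suppose that a self-similar state exists. On $X\times Y\times[0,1]$, with signature $(1,\dots,1,0)$, there is a continuous $f$ such that $Pf$ is not a uniform limit of grid-constant functions. In particular, $Pf$ has no continuous representative. If $\Omega=\emptyset$, then $f$ can be chosen such that $Pf$ is essentially unbounded.
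\end{thm}

\begin{proof}
Choose continuous $\chi_N\colon[0,1]\to[0,1]$ supported in $[4^{-N},2\cdot4^{-N}]$ and equal to $1$ on an interval $J_N$ of positive length. The function
\[
f(x,y,z)=f^0(y)+\sum_{N\ge1}\chi_N(z)\phi_N(x,y)
\]
is continuous. By Lemma~\ref{lm:grid}(ii), $Pf$ vanishes for $z$ between the supports of the $\chi_N$, and it equals $P(f^0+\phi_N)$ for $z\in J_N$. A grid-constant function does not depend on $z$ near $z=0$. Its distance from $Pf$ in the $\infty$-norm is therefore at least $\delta/2$.

If $\Omega=\emptyset$, take $f^0=0$, replace $\phi_N$ by $\norm{\phi_N}_\infty^{-1/2}\phi_N$, and use the homogeneity of $P$.
\end{proof}

\begin{cor}\label{cor:clebsch}
For $m=16$ and $\sigma=(1,1,1,1,1,0)$, there are a weight matrix $W$ and a continuous $f$ on $[0,1]^6$ such that $Pf$ is essentially unbounded.
\end{cor}

\begin{proof}
Index the responses by $(\Z/2\Z)^4$, and let $\Sigma=\{\e_1,\dots,\e_4,\e_1+\dots+\e_4\}$. The Cayley graph of $\Sigma$ is the Clebsch graph, which has diameter $2$. Its adjacency matrix $A$ has the eigenvalue $5$ on constants and the eigenvalues $1$ and $-3$ on the other characters. Put
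\[
B=5I+2A+4\one\one^{\mathsf T}.
\]
The corresponding eigenvalues of $B$ are $79$, $7$ and $-1$. Hence $AB^{-1}$ is symmetric, translation invariant and positive definite. Let $W$ be its positive multiple with unit diagonal.

Take $\Omega=\emptyset$, and let $g^*$ be the column of $B$ with index $0$. It equals $9$ at $0$, $6$ on $\Sigma$ and $4$ elsewhere. The maximum $v$ of the five translates of $\frac23g^*$ by elements of $\Sigma$ equals $g^*$, except that $v(0)=4$. Moreover, $Wg^*$ is a positive multiple of the indicator function of $\Sigma$. Thus
\[
g^*\ge v,\qquad Wg^*\ge0,\qquad (g^*-v)\cdot Wg^*=0,
\]
which means that $g^*=Tv$. So~\eqref{eq:selfsim} holds with $n=5$, and Theorem~\ref{thm:transfer} applies.
\end{proof}

\section{Discontinuity above the threshold}

In this section, we construct a self-similar state for every $W$ with $\rho:=\rho(R^-)>1$. We use~\eqref{eq:ties} to tie values together in blocks that are arranged locally like a tree. Along branches that follow only negative entries of $R$, a signal grows from the leaves to the root. Scaled translates of the state carry the roots back to the leaves. They also create a small uniform floor, which acts through the positive entries of $R$ and keeps the signal from spreading. The first lemma provides the inequality needed for this floor.

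\begin{lm}\label{lm:floor}
There are a set $J\subset\{1,\dots,m\}$, vectors $c,u\in\R^J$ and numbers $w\in(1,\rho)$, $\beta>0$ such that $0<c\le\one$ and, with $R^\pm$ restricted to $J$,
\begin{align}\label{eq:floor}
R^-c=\rho c,\qquad u\ge19c,\qquad(w-R^-)u+R^+c\ge\beta c .
\end{align}
\end{lm}

\begin{proof}
Let $J$ index an irreducible block of $R^-$ with spectral radius $\rho$, and let $c\le\one$ be a positive Perron vector of that block. Since $0<c\cdot Wc=(1-\rho)|c|^2+c\cdot R^+c$, the number $\beta=c\cdot R^+c/(2|c|^2)$ is positive. The vector $2\beta c-R^+c$ is orthogonal to $c$, which spans the kernel of the symmetric matrix $\rho-R^-$. So $(\rho-R^-)u=2\beta c-R^+c$ has a solution, and adding a multiple of $c$ makes $u\ge19c$. Now take $w<\rho$ close to $\rho$.
\end{proof}

Let $\omega$ be the smallest eigenvalue of $W$, and put
\[
\mu=\rho/w>1,\qquad C_0=1+\max_{i\in J}\frac{(R^+u)_i}{c_i},\qquad Z=m\sqrt{2/\omega}.
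\]
Fix an integer $D\ge1$ so large that $s=\mu^{-D}$ satisfies
\begin{align}\label{eq:s}
su\le c,\qquad 9s\le1,\qquad 2Zs\le1,\qquad 8C_0s\le\beta,\qquad\frac{C_0s}{\mu-1}\le\frac14,
\end{align}
and put $\theta=s^2$. Two parameters remain. We will first choose a large integer $K$ and then a small $\lambda>0$. Constants in $O(\cdot)$ may depend on everything except $\lambda$.

\subsection{Blocks and trees}

A free product of finitely many finite groups is residually finite~\cite{Gr57}. Hence there is a finite group $\cG$ with subgroups $H_i$ ($i\in J$) of order $K$ that has the following property: no product $h_1\cdots h_l$ with $1\le l\le5D+5$, $h_k\in H_{i_k}\setminus\{1\}$ and $i_k\ne i_{k+1}$ equals $1$.

A \emph{block of type $i$} is a coset $xH_i$. Let $\cB$ be the set of all blocks. The incidence graph between $\cG$ and $\cB$ has no cycle of length at most $10D+10$. For a function $y$ on $\cB$ and a block $B$ of type $i$, put
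\[
(\cR^\pm y)(B)=\frac1K\sum_{x\in B}\sum_{j\in J}R^\pm_{ij}\,y(xH_j).
\]
We regard $c$ and $u$ as functions on $\cB$ that depend only on the type. On such functions, $\cR^\pm$ acts as $R^\pm$.

A \emph{flag} is a pair $e=(x,i)\in\cG\times J$, and its block is $B_e=xH_i$. The \emph{children} of $e$ are the flags $(xh,j)$ with $h\in H_i\setminus\{1\}$, $j\in J$ and $R^-_{ij}>0$. Up to generation $2D+1$, the descendants of $e$ have distinct blocks, and we identify them with their blocks. Let $\cT_e^r$ be generation $r$, so that $\cT_e^0=\{B_e\}$, and put
\[
\cT_e=\bigcup_{r\le D}\cT_e^r,\qquad\cT_e^*=\bigcup_{r\le2D}\cT_e^r .
\]
For $B\in\cT_e^*$, let $(\cR_ey)(B)$ be the part of the sum $(\cR^-y)(B)$ that comes from the children of $B$. For all other $B$, let it be $0$. Let $t_e=\mu^{-r}c$ on $\cT_e^r$ for $r\le2D$, and $t_e=0$ elsewhere. Since $R^-c=\rho c=\mu wc$, we have
\begin{align}\label{eq:te}
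\cR_et_e\le wt_e .
\end{align}

\begin{lm}\label{lm:tree}
If $0\le y\le4$ and $y$ vanishes outside $\cT_e^*$, then $\cR^-y\le\cR_ey+4m/K$ and $\cR^+y\le4m/K$ on all of $\cB$.
\end{lm}

\begin{proof}
The ball of radius $4D+4$ around $B_e$ in the incidence graph is a tree. Let $B$ meet a block of $\cT_e^*$. Call the element of $B$ nearest to $B_e$ exceptional. If $B=B_e$ and $e=(x,i)$, call $x$ exceptional instead. The exceptional element contributes at most $4m/K$ to either sum. Through the other elements, $B$ meets a different block of $\cT_e^*$ only if $B\in\cT_e^*$ and that block is a child of $B$. Children do not contribute to $\cR^+$.
\end{proof}

\subsection{The cone and its self-similar state}

Let $\Gamma=(\Z/4\Z)^{\cG\times J}$, and let $\delta_e\in\Gamma$ be the unit vector belonging to the flag $e$. Put
\[
\Omega=\Gamma\times(\cG\sqcup\cB).
\]
We call $\{\gamma\}\times(\cG\sqcup\cB)$ the \emph{copy} $\gamma$. An element $\alpha\in\Omega$ has mass $\nu_\alpha=1/K$ if $\alpha\in\Gamma\times\cG$, and mass $\nu_\alpha=w-1$ if $\alpha\in\Gamma\times\cB$. For a block $B$, put
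\[
[\gamma,B]=\{(\gamma,x):x\in B\}\cup\{(\gamma,B)\}.
\]
Split the coordinate $\alpha$ of $Y=[0,1]^\Omega$ so that the ratio of the upper to the lower interval is $\lambda\nu_\alpha$. For cellwise constant $g$, the squared norm is then a constant multiple of
\[
\mathcal E(g)=\frac1{2\lambda}\sum_{S\subset\Omega}\Big(\prod_{\alpha\in S}\lambda\nu_\alpha\Big)\,g(C_S)\cdot Wg(C_S).
\]

Let $F$ consist of the increasing functions that have, for all $i\in\{1,\dots,m\}$, the form
\[
g_i(C_S)=\begin{cases}
a_\gamma(B)&\text{if }\emptyset\ne S\subset[\gamma,B]\text{ with $B$ of type }i,\\
o_i&\text{if }S=\emptyset,\text{ or }|S|=1\text{ and the first case does not apply},\\
z_i&\text{otherwise}.
\end{cases}
\]
Each class of sets on which $g_i$ is required to be constant has a least or a greatest element. Hence $F$ is defined by equations of the form~\eqref{eq:ties}. A function of this form is increasing exactly when $o_i\le z_i$ for all $i$ and $o_i\le a_\gamma(B)\le z_i$ for all $\gamma$ and all blocks $B$ of type $i$. The translations of $\Gamma$ induce commuting symmetries $\tau_\gamma$, which move the values in the copy $\gamma'$ to the copy $\gamma'+\gamma$.

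Suppose that all values of $g$ are $O(1)$ and that $o=O(\lambda^{1/4})$. Summing over the singletons in $[\gamma,B]$ gives
\begin{align}\label{eq:grad}
\frac{\partial\mathcal E}{\partial a_\gamma(B)}=\big((w-\cR^-+\cR^+)a_\gamma\big)(B)+O(\lambda^{1/4}),\qquad\frac{\partial\mathcal E}{\partial z_i}=O(\lambda).
\end{align}

\begin{prop}\label{prop:state}
If $K$ is large enough and $\lambda$ is then small enough, $F$ contains a self-similar state.
\end{prop}

\begin{proof}
For $g\in F$, let $y_e$ equal $a_{\delta_e}$ on $\cT_e$ and $0$ elsewhere. Let $\cK$ be the set of $g\in F$ with $0\le o_i\le\lambda^{1/4}$ and $z_i\le2Z$ for all $i$ that satisfy the following conditions:
\begin{itemize}
\item[(a)] $y_e\le2t_e$ and $y_e(B_e)\ge c(B_e)/2$ for every flag $e$;
\item[(b)] $(w-\cR_e)y_e\ge-C_0\theta c$ for every flag $e$;
\item[(c)] $a_\gamma(B)\le9s\,c(B)$, unless $\gamma=\delta_e$ and $B\in\cT_e$ for some flag $e$.
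\end{itemize}
This set is compact and convex. By~\eqref{eq:te}, it contains the function with $o=0$, $z=\one$, $y_e=t_e$ on $\cT_e$, and all other block values $0$. In $\cK$, all block values lie between $0$ and $2c$.

For $g\in\cK$, put $\xi_e=c(B_e)/y_e(B_e)\in[\frac12,2]$ and
\begin{align}\label{eq:v}
v=\bigvee_{\gamma\in\Gamma}2\theta\,\tau_\gamma g\ \vee\ \bigvee_{(e,e')}s\xi_{e'}\,\tau_{\delta_e-\delta_{e'}}g,
\end{align}
where $e'$ runs through the descendants of $e$ in generation $D$. All factors in~\eqref{eq:v} lie in $(0,2s]\subset(0,1)$. The map $g\mapsto Tv$ is continuous by Lemma~\ref{lm:obstacle}. We will show that it maps $\cK$ into itself. Brouwer's theorem then gives a fixed point, and this is a self-similar state.
\smallskip

\emph{Step 1: bounds for $v$.} Let $b_\gamma$ denote the block values of $v$. Every block is $B_e$ for some flag $e$. So~(a) and the definition of $\xi_{e'}$ give
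\begin{align}\label{eq:lower}
b_\gamma\ge\theta c\quad\text{on }\cB,\qquad b_{\delta_e}\ge sc\quad\text{on }\cT_e^D .
\end{align}
The first group of terms in~\eqref{eq:v} contributes at most $4\theta c$ to the block values. In the second group, the values covered by~(c) contribute at most $18\theta c$. The remaining contributions are the functions $s\xi_{e'}y_{e''}$, placed in the copy
\[
\gamma=\delta_{e''}+\delta_e-\delta_{e'} .
\]
Note that $e'\ne e$. If $e''=e'$, then $\gamma=\delta_e$. Otherwise, $\gamma$ has exactly one entry equal to $-1$. In that case $\gamma$ is not a unit vector, and it determines $e'$ and the unordered pair $\{e,e''\}$. So every copy that is not of the form $\delta_e$ receives at most two such functions. For these copies, let $V_\gamma$ be the sum of the functions received. For $\gamma=\delta_e$, put
\[
V_{\delta_e}=t_e\,\chi_{\cT_e\setminus\cT_e^D}+\sum_{e'\in\cT_e^D}s\xi_{e'}y_{e'},
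\]
where $\chi$ denotes an indicator function. The summands have disjoint supports in $\cT_e^*$. Moreover, $V_{\delta_e}=t_e$ on $\cT_e$, and $V_{\delta_e}\le4sc$ elsewhere. For the other copies, $V_\gamma\le8sc$.

Now put $U_\gamma=V_\gamma+\theta u$. Since $18\theta c<\theta u\le sc$, we have
\begin{align}\label{eq:upper}
b_\gamma<U_\gamma,\qquad U_{\delta_e}\le2t_e\ \text{ on }\cT_e,\qquad U_\gamma\le9sc\ \text{ in all other cases}.
\end{align}

\emph{Step 2: $U_\gamma$ is a strict supersolution.} For $\gamma=\delta_e$, use~\eqref{eq:te} in the generations $r<D$ and~(b) in the generations $r\ge D$. This gives $(w-\cR_e)V_{\delta_e}\ge-2sC_0\theta c$. For the other copies, use~(b) for each of the at most two summands. In both cases, Lemma~\ref{lm:tree} gives
\[
(w-\cR^-)V_\gamma\ge-4sC_0\theta c-8m/K .
\]
By~\eqref{eq:floor} and~\eqref{eq:s}, it follows for large $K$ that
\begin{align}\label{eq:super}
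(w-\cR^-)U_\gamma+\theta R^+c\ge\tfrac12\beta\theta c-8m/K\ge\tfrac14\beta\theta c .
\end{align}

\emph{Step 3: upper bounds for $Tv$.} Let $\tilde g$, with values $\tilde o,\tilde a_\gamma,\tilde z$, minimize $\mathcal E$ over the elements of $F$ that lie above $v$ and whose block values are at most $U_\gamma$. The function $v$ itself is admissible. All its values lie in $[0,2]$, and its values on $C_\emptyset$ are at most $2s\lambda^{1/4}$. From $\mathcal E(\tilde g)\le\mathcal E(v)$ and $2Zs\le1$, we get for small $\lambda$
\[
|\tilde o|_\infty^2\le\frac{m^2}{\omega}\,4s^2\lambda^{1/2}+O(\lambda)\le\tfrac12\lambda^{1/2}+O(\lambda)\le\lambda^{1/2}.
\]

Replacing all $\tilde z_i$ by $2$ gives another admissible function. This changes only cells $C_S$ with $|S|\ge2$, and afterwards all values lie in $[0,2]$. Among these cells, those for which $S$ meets two copies carry the value $\tilde z$. For small $\lambda$, they make up at least half of the volume, because pairs dominate and there are at least four copies. Hence $\frac12\omega|\tilde z|_\infty^2\le4m^2$, that is, $\tilde z_i\le2Z$. We may therefore use~\eqref{eq:grad} at $\tilde g$.

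Suppose that $\tilde a_\gamma(B)=U_\gamma(B)$ for some $\gamma$ and $B$. We have $\theta c\le\tilde a_\gamma\le U_\gamma$ by~\eqref{eq:lower}. So~\eqref{eq:grad} and~\eqref{eq:super} show that $\partial\mathcal E/\partial a_\gamma(B)>0$ for small $\lambda$. But $\tilde a_\gamma(B)$ can be lowered, because $U_\gamma>b_\gamma$ and $U_\gamma\ge\theta c>\lambda^{1/4}$. This contradicts minimality.

Thus none of the upper constraints is active, and $\tilde g=Tv$ by convexity. By~\eqref{eq:upper}, $\tilde g$ satisfies~(c) and the first inequality in~(a).
\smallskip

\emph{Step 4: lower bounds for $Tv$.} For $B$ of type $i$, raising $\tilde a_\gamma(B)$ and $\tilde z_i$ by the same small amount is admissible. So~\eqref{eq:grad} gives $(w-\cR^-+\cR^+)\tilde a_\gamma\ge-O(\lambda^{1/4})$. By Lemma~\ref{lm:tree},
\[
\cR^+\tilde a_{\delta_e}\le\cR^+U_{\delta_e}\le\theta R^+u+4m/K .
\]
For large $K$ and small $\lambda$, the definition of $C_0$ therefore yields
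\[
(w-\cR^-)\tilde a_{\delta_e}\ge-C_0\theta c .
\]
Since $\tilde a_{\delta_e}\ge0$, this implies~(b) for $\tilde g$.

Together with~\eqref{eq:lower}, it also shows by downward induction that $\tilde a_{\delta_e}\ge x_rc$ on $\cT_e^r$, where
\[
x_D=s,\qquad x_r=(1-1/K)\mu\,x_{r+1}-C_0\theta .
\]
Since $s\mu^D=1$ and $\theta\mu^D=s$, the last condition in~\eqref{eq:s} gives, for large $K$,
\[
x_0\ge(1-1/K)^D-C_0\theta\sum_{r<D}\mu^r\ge(1-1/K)^D-\frac{C_0s}{\mu-1}\ge\frac12 .
\]
This is the second inequality in~(a). All choices of $K$ and $\lambda$ were uniform in $g\in\cK$, so the proof is complete.
\end{proof}

\begin{thm}\label{thm:main}
Suppose $\rho(R^-)>1$. There is a number $d_0=d_0(W)$ such that the following holds for every signature $\sigma$ with at least $d_0$ non-zero entries.
\begin{itemize}
\item[(i)] There are continuous $f,f_N\colon Q\to\R^m$ with $f_N\to f$ uniformly, $Pf=0$ and $\inf_N\norm{Pf_N}_\infty>0$.
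\item[(ii)] If $\sigma$ also has a zero entry, there is a continuous $f\colon Q\to\R^m$ such that $Pf$ has no continuous representative and is not a uniform limit of grid-constant functions.
\end{itemize}
\end{thm}

\begin{proof}
Take the self-similar state from Proposition~\ref{prop:state} and put $d_0=n+|\Omega|$, where $n$ is the number of terms in~\eqref{eq:v}. Apply Proposition~\ref{prop:transfer} and Theorem~\ref{thm:transfer}, and let the functions be independent of any further coordinates.
\end{proof}

\begin{cor}
Monotonic regression preserves continuity for all constant positive definite $m\times m$ weight matrices, all dimensions and all signatures if and only if $m\le2$.
\end{cor}

\begin{proof}
For $m\le2$, Theorem~\ref{thm:cont} applies. For $m\ge3$, apply Theorem~\ref{thm:main} to the second matrix in~\eqref{eq:examples}, extended by an identity block.
\end{proof}

Some questions remain open. When $\rho(R^-)=1$, Theorem~\ref{thm:const}(ii) rules out directional Lipschitz bounds for three or more monotonic directions, but we do not know whether continuity can fail. The dimension $d_0(W)$ given by our proof is very large, and we make no claim about its least possible value. Finally, the single discontinuous regression in Theorem~\ref{thm:main}(ii) uses a non-monotonic direction, and the oscillation that we exhibit occurs at the boundary of $Q$. We have not shown that either feature can be avoided.

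\begin{small}
\begin{thebibliography}{99}

\bibitem{DaHu85} R.~B.~Darst, R.~Huotari: Monotone $L_1$-approximation on the unit $n$-cube. Proc. Amer. Math. Soc. 95 (1985), 425--428.

\bibitem{DG68} E.~De Giorgi: Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. Boll. Un. Mat. Ital. (4) 1 (1968), 135--137.

\bibitem{GrJo10} P.~Groeneboom, G.~Jongbloed: Generalized continuous isotonic regression. Statist. Probab. Lett. 80 (2010), 248--253.

\bibitem{Gr57} K.~W.~Gruenberg: Residual properties of infinite soluble groups. Proc. London Math. Soc. (3) 7 (1957), 29--62.

\bibitem{HaHu12} J.~Hansohm, X.~Hu: A convergent algorithm for a generalized multivariate isotonic regression problem. Statist. Papers 53 (2012), 107--115.

\bibitem{HHHZ12} X.~Hu, J.~Hansohm, L.~Hoffmann, Y.~E.~Zohner: On the convergence of row-modification algorithm for matrix projections. J. Multivariate Anal. 105 (2012), 216--221.

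\bibitem{MJW06} D.~M.~Malioutov, J.~K.~Johnson, A.~S.~Willsky: Walk-sums and belief propagation in Gaussian graphical models. J. Mach. Learn. Res. 7 (2006), 2031--2064.

\bibitem{RuTa13} N.~Ruozzi, S.~Tatikonda: Message-passing algorithms for quadratic minimization. J. Mach. Learn. Res. 14 (2013), 2287--2314. arXiv:1212.0171.

\bibitem{SIK83} S.~Sasabuchi, M.~Inutsuka, D.~D.~S.~Kulatunga: A multivariate version of isotonic regression. Biometrika 70 (1983), 465--472.

\bibitem{Sc20} J.~Schmid: Approximation, characterization, and continuity of multivariate monotonic regression functions. arXiv:2009.02317 (2020).

\end{thebibliography}
\end{small}

\end{document}
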